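\documentclass[twoside]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Q}{\mathbb Q}
\newcommand{\bs}{\boldsymbol}
\newcommand{\dvol}{\,d\epsilon_{\mathrm{vol}}}
\DeclareMathOperator{\ord}{ord}
\numberwithin{equation}{section}

\begin{document}
\title{\bfseries\sffamily The Dimension of Berezin Integral Formulas
for Multicomponent Log-Gases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sinclair wrote the partition function of a log-gas with integer charges,
total charge $N$ and inverse temperature $\beta=b^2$ as a Berezin integral
in $bN$ anticommuting variables.  We prove that this number is optimal
among {\em local} formulas, up to an additive constant depending on $\beta$
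and the charges.  In a local formula each particle is represented by a
smooth form independent of the potential, and the wedge product of two like
particles already vanishes to the order prescribed by the Boltzmann factor.
The forms need not be Wronskians, decomposable or homogeneous.  Locality
cannot be omitted: for fixed charges and every even $\beta$ we construct an
exact formula, with non-homogeneous forms, in $O(N\log\beta)$ variables.
This order is also optimal.
\end{abstract}

\section{Introduction}

Consider charged particles on a line which repel one another
logarithmically.  At inverse temperature $\beta$, the density of states
vanishes to order $\beta q^2$ when two particles of charge $q$ meet.
Anticommuting variables produce such vanishing automatically.  If a particle
is represented by the wedge product of a moving vector and its first $L-1$
derivatives, then the product of two particles vanishes to order $L^2$.
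This is the mechanism behind Sinclair's formula \cite{S}, which, for
$\beta=b^2$, expresses the partition function of a gas of total charge $N$
as a Berezin integral in $K=bN$ variables.

The integral is taken in an algebra of dimension $2^K$, so it is natural to
ask whether other forms allow a smaller $K$.  We study two classes of
formulas.
\begin{enumerate}
\item Local formulas.  The repulsion between like particles is visible in
the exterior algebra, in the product of two (or of any fixed number of)
forms.  Sinclair's formula is local.
\item Unrestricted formulas.  The repulsion need only appear after all the
particles have been multiplied together and the Berezin integral has been
taken.
\end{enumerate}
Our main result is that a local formula has $K\ge\sqrt\beta\,N-C$, with $C$
independent of $N$.  Thus Sinclair's count is sharp up to a constant in its
class.  Unrestricted formulas behave differently.  For even $\beta$ and
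fixed charges, the number of variables they need per unit of charge is of
order $\log\beta$ as $N\to\infty$.

\subsection{The Setup}

Throughout, $\beta$ is a positive integer.  As in \cite{S}, the charge
vector $\mathbf q=(q_1,\dots,q_J)$ consists of distinct positive integers,
and the population vector $\mathbf M=(M_1,\dots,M_J)$ records the number of
particles of each species.  The total charge is
$N=\mathbf M\cdot\mathbf q\ge1$.  We list the $M=M_1+\dots+M_J$ particles
species by species, write $x_m$ and $j(m)$ for the location and species of
the $m$th, and put
\[
\Delta_{\mathbf M}(\mathbf x)=\prod_{m<n}(x_n-x_m)^{\beta q_{j(m)}q_{j(n)}}.
\]
Given measures $\nu_1,\dots,\nu_J$ on $\R$ with finite moments, the
canonical and grand canonical partition functions are
\[
Z_{\mathbf M}=\frac1{M_1!\cdots M_J!}\int_{\R^M}|\Delta_{\mathbf M}(\mathbf x)|
\prod_{m=1}^M d\nu_{j(m)}(x_m),\qquad
Z_N(\mathbf z)=\sum_{\mathbf M\cdot\mathbf q=N}
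z_1^{M_1}\cdots z_J^{M_J}Z_{\mathbf M}.
\]
A potential $U$ corresponds to $d\nu_j=e^{-\beta q_jU(x)}dx$.

\section{Berezin Representations, Locality and Differential Algebras}

\subsection{Berezin Representations}

For $\eta\in\Lambda(\C^K)$, the Berezin integral $\int\eta\dvol$ is the
coefficient in $\eta$ of
$\epsilon_{\mathrm{vol}}=\mathbf e_1\wedge\dots\wedge\mathbf e_K$.  A {\em
Berezin representation} of the population $\mathbf M$, of {\em dimension}
$K$, is a family of smooth maps $\omega_1,\dots,\omega_J:\R\to\Lambda(\C^K)$
such that
\begin{equation}\label{eq:rep}
\int\omega_{j(1)}(x_1)\wedge\dots\wedge\omega_{j(M)}(x_M)\dvol
=\Delta_{\mathbf M}(\mathbf x).
\end{equation}
The maps may depend on $\mathbf M$, and may have components of every degree.

When $\beta$ and the forms are even, this covers every formula
\begin{equation}\label{eq:Z}
Z_N(\mathbf z)=\int e^{\omega(\mathbf z)}\dvol,\qquad
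\omega(\mathbf z)=\sum_{j=1}^Jz_j\int_\R\omega_j(x)\,d\nu_j(x),
\end{equation}
in which the same smooth $\omega_j$ serve for all measures.  Indeed, if we
take the $\nu_j$ to be sums of point masses and compare the terms
multilinear in the masses, then \eqref{eq:Z} yields \eqref{eq:rep}.  The
formulas for odd exponents in \cite{S,WW} are also derived from
\eqref{eq:rep}.

\subsection{Locality}\label{sec:local}

Let $r\ge2$.  We say that a smooth map $\omega:\R\to\Lambda(\C^K)$ is {\em
$r$-local with exponent $g$} if, for every $x\in\R$,
\begin{equation}\label{eq:local}
\omega(x+t_1)\wedge\dots\wedge\omega(x+t_r)
=O\big(|\mathbf t|^{\,g\binom r2}\big)\qquad\text{as }\mathbf t\to0.
\end{equation}
A representation is {\em $r$-local} if each $\omega_j$ is $r$-local with
exponent $\beta q_j^2$.  The order in \eqref{eq:local} is then the order to
which $\Delta_{\mathbf M}$ vanishes when $r$ particles of species $j$
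collide.  The basic case is $r=2$, which says that
$\omega_j(x)\wedge\omega_j(y)$ vanishes to order $\beta q_j^2$ at $y=x$.
For forms of definite parity this case implies all the others, by unique
factorization of Taylor series.

Sinclair's representation has $\beta=b^2$, $K=bN$ and
\begin{equation}\label{eq:wr}
\omega_j(x)=\bigwedge_{i=0}^{bq_j-1}\frac{\mathbf p^{(i)}(x)}{i!},\qquad
\mathbf p(x)=\sum_{n=1}^Kx^{n-1}\mathbf e_n.
\end{equation}
The coordinates of $\omega_j$ are Wronskians, and \eqref{eq:rep} is the
confluent Vandermonde identity.  This representation is $r$-local for every
$r$.  To see this put $L=bq_j$.  A Taylor coefficient of degree $h$ of the
product in \eqref{eq:local} is a combination of wedge products of $rL$
derivatives of $\mathbf p$, whose orders add up to $h+r\binom L2$.  Such a
product vanishes unless the orders are distinct, and this forces
$h\ge\binom{rL}2-r\binom L2=L^2\binom r2$.

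If $\beta=\sum_ib_i^2$, we may multiply together the forms \eqref{eq:wr} for
the various $b_i$, using disjoint sets of variables.  After changing the
sign of $\mathbf e_1$ if necessary, this gives an $r$-local representation
of dimension $N\sum_ib_i$.  Take $b_1=\lfloor\sqrt\beta\rfloor$ and write
$\beta-b_1^2\le2\sqrt\beta$ as a sum of four squares.  The Cauchy--Schwarz
inequality then gives, for every $\beta$, an $r$-local representation with
\begin{equation}\label{eq:upper}
K\le\big(\sqrt\beta+3\beta^{1/4}\big)N.
\end{equation}

\subsection{Differential Algebras}

Let $k$ be a field of characteristic zero with a derivation $\partial$.  Our
algebras $A=\bigoplus_{d\ge0}A_d$ are graded $k$-algebras in which
$uv=(-1)^{\deg u\deg v}vu$ for homogeneous $u$ and $v$.  We write $u^{[d]}$
for the component of $u$ in $A_d$, and $A_+=\bigoplus_{d>0}A_d$.  The {\em
free} algebra on a set of homogeneous generators is polynomial in the even
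generators and exterior in the odd ones.

A {\em differential algebra} is an algebra with a degree-preserving
extension of $\partial$ satisfying
$\partial(uv)=(\partial u)v+u\,\partial v$.  On a free algebra, $\partial$
may be prescribed arbitrarily on the generators, subject to preserving their
degrees.  For $u\in A$ we define the formal series
\[
u(t)=\sum_{i\ge0}\partial^iu\,\frac{t^i}{i!},\qquad
\Pi_m(u)=u(t_1)u(t_2)\cdots u(t_m).
\]
The {\em order} of a series, written $\ord$, is the least total degree in
$\mathbf t$ of a non-zero term.

We call $u$ {\em $(g,r)$-repulsive} if $\ord\Pi_r(u)^{[d]}\ge g\binom r2$
for all $d\le rg$.  This is the part of \eqref{eq:local} which we will use.
It consists of finitely many equations, and they involve only the components
of $u$ of degree at most $rg$.

\section{Statement of Results}

\begin{thm}\label{thm:1}
Fix $\beta$, $\mathbf q$ and $r\ge2$.  There is a constant
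$C=C(\beta,\mathbf q,r)$ such that every $r$-local Berezin representation of
every population $\mathbf M$ has dimension
\[
K\ \ge\ \sum_{j=1}^J\big\lceil\sqrt\beta\,q_j\big\rceil M_j-C
\ \ge\ \sqrt\beta\,N-C.
\]
If moreover $\omega_j$ is homogeneous and $M_j\ge C$, then
$\deg\omega_j\ge\sqrt\beta\,q_j$.
\end{thm}

For $\beta=b^2$, the least dimension of an $r$-local representation
therefore lies between $bN-C$ and $bN$.  If the forms are required to be
homogeneous and every species present has at least $C$ particles, it is
exactly $bN$.  For other $\beta$, the theorem and \eqref{eq:upper} determine
the number of variables per unit charge to within $3\beta^{1/4}$ as
$N\to\infty$.

Theorem~\ref{thm:1} follows from a statement about a single curve of forms:
the components of degree less than $\sqrt g$ are nilpotent, with an index
that does not depend on $K$.

\begin{thm}\label{thm:2}
For all integers $g\ge1$ and $r\ge2$ there is an integer $M_0=M_0(g,r)$ with
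the following property.  Let $K$ be arbitrary, let
$\omega:\R\to\Lambda(\C^K)$ be smooth and $r$-local with exponent $g$, and
let $0\le d<\sqrt g$.  Then
\[
\partial^{i_1}\omega^{[d]}(x)\wedge\dots\wedge
\partial^{i_{M_0}}\omega^{[d]}(x)=0
\]
for all $x\in\R$ and all $i_1,\dots,i_{M_0}\ge0$, where $\partial=d/dx$.
\end{thm}

In particular, suppose that $\omega$ is an analytic curve of $L$-forms, and
that $\omega(x_1)\wedge\dots\wedge\omega(x_m)\not\equiv0$ for
$m=M_0(L^2+1,2)$.  Then $\omega(x)\wedge\omega(y)$ vanishes along the
diagonal to order at most $L^2$.

\begin{rem}
The constant $C$ is needed.  The wedge product is a non-degenerate symmetric
bilinear form on the $70$-dimensional space $\Lambda^4(\C^8)$, and the
coefficients of $(y-x)^{64}$ form a symmetric matrix of size $65$.  Hence
there is a polynomial curve of $4$-forms with
$\omega(x)\wedge\omega(y)=(y-x)^{64}\epsilon_{\mathrm{vol}}$.  This is a
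$2$-local representation of two unit charges with $K=8$, whereas $bN=16$.
\end{rem}

Earlier work supplies representations, and thus upper bounds for $K$.  The
cases $\beta=1$ and $4$ go back to de Bruijn \cite{dB}.  The forms
\eqref{eq:wr} were used for one species by Luque and Thibon \cite{LT1} and
Sinclair \cite{S0}, and for several species in \cite{S}.  Wolff and Wells
\cite{WW} removed the restriction in \cite{S} to one species with $bq_j$
odd.  For even $\beta$, the anticommuting variables of \v Samaj and Percus
\cite{SP} and the hyperdeterminants of \cite{LT2} correspond to taking all
$b_i=1$ in Section~\ref{sec:local}.  All of these representations are local.
The factor which locality provides appears in the correlation functions of
Sinclair and Wells \cite{SW}, and the relation $\omega(x)\wedge\omega(x)=0$
is the starting point of \cite{S2}.  We are not aware of a published lower
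bound for $K$.

The difficulty in Theorem~\ref{thm:2} is that a form of small degree can
involve arbitrarily many variables.  We deal with this by adapting to
differential exterior algebras the small subalgebra principle of Ananyan and
Hochster \cite{AH}, in the ultraproduct version due to Erman, Sam and
Snowden \cite{ESS}.  The proof gives no explicit value of $M_0$ or $C$.

\subsection{Unrestricted Representations}

\begin{thm}\label{thm:3}
\begin{enumerate}
\item Let $\beta$ be even and $w=\lceil\log_2(\beta(q_1+\dots+q_J))\rceil$.
For every $N\ge1$ there are even forms $\omega_j(x)\in\Lambda(\R^K)$,
polynomial in $x$, with
\[
K\le(w+6)N+3,
\]
which represent every population of total charge $N$ and satisfy
\eqref{eq:Z} for all measures with finite moments.
\item For every $\beta$ and every $j$, every Berezin representation of
$\mathbf M$ has
\[
K\ge\lfloor M_j/2\rfloor\log_2(\beta q_j^2+1).
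\]
\end{enumerate}
\end{thm}

For instance, when $\mathbf q=(1,2)$ and $\beta=1024$, the formula of
\cite{S} uses $32N$ variables and that of Theorem~\ref{thm:3} uses at most
$18N+3$.  Thus Theorem~\ref{thm:1} is false without locality.  Since some
$M_j$ is at least $N/(q_1+\dots+q_J)$, the two bounds in Theorem~\ref{thm:3}
are both of order $N\log\beta$ for fixed $\mathbf q$ and large $N$.

The construction stores the coefficients of $\Delta_{\mathbf M}$ in
non-homogeneous forms, and it is not a method for computing them.  We do not
know whether homogeneous forms which are not local can beat $\sqrt\beta\,N$
for arbitrarily large populations.

\section{The Proofs of Theorems~\ref{thm:1} and \ref{thm:2}}

We first bound the order of vanishing in an exterior algebra whose
generators satisfy no differential equations.  We then allow finitely many
additional generators which do satisfy such equations.  Finally we reduce
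the general case to this one.

\subsection{Free Fermions}

Let $\Psi$ be the exterior algebra over $k$ on symbols $\psi_a^{(i)}$, where
$1\le a\le n$ and $i\ge0$, with $\partial\psi_a^{(i)}=\psi_a^{(i+1)}$.  A
monomial has {\em type} $\lambda=(\lambda_1,\dots,\lambda_n)$ if it has
$\lambda_a$ factors with subscript $a$.  We write
$|\lambda|^2=\sum_a\lambda_a^2$.  The next lemma is a consequence of the
boson--fermion correspondence (see \cite[Ch.~5]{Kac}); we give the
computation directly.

\begin{lemma}\label{lem:fermion}
If $\eta\in\Psi$ is a non-zero combination of monomials of type $\lambda$,
then $\ord\Pi_r(\eta)\le|\lambda|^2\binom r2$.
\end{lemma}

\begin{proof}
Write $\eta=\sum_\alpha f_\alpha\psi^\alpha$, where $f_\alpha\in k$ and
\[
\psi^\alpha=\prod_{a=1}^n\prod_{p=1}^{\lambda_a}\psi_a^{(\alpha_{a,p})},
\qquad\alpha_{a,1}<\dots<\alpha_{a,\lambda_a}.
\]
Call $\sum\alpha_{a,p}$ the weight of $\psi^\alpha$, and let $h$ be the
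greatest weight in $\eta$.  The coefficient of $t^i$ in $\eta(t)$ has weight
at most $h+i$.  Its part of weight $h+i$ is found by keeping only the terms
of weight $h$ in $\eta$ and treating their coefficients as constants.  This
replacement therefore cannot decrease $\ord\Pi_r(\eta)$, and we may assume
that $\partial$ vanishes on $k$.

Introduce variables $\mathbf y=(y_{a,p})$, and for a series $F(\mathbf y)$
put $\langle\eta,F\rangle=\sum_\alpha f_\alpha(\partial_{\mathbf y}^\alpha F)(0)$.
Let
\[
V(\mathbf y)=\prod_a\prod_{p<p'}(y_{a,p'}-y_{a,p}),\qquad
P_{a,i}(\mathbf y)=\sum_py_{a,p}^i\quad(i\ge1).
\]
With further indeterminates $\mathbf v=(v_{a,i})_{i\ge1}$, define the
polynomial
\[
H(\mathbf v)=\Big\langle\eta,\ V\exp\sum_{a,i}v_{a,i}P_{a,i}\Big\rangle.
\]
The products of $V$ with monomials in the $P_{a,i}$ span the polynomials
which are alternating in each family $(y_{a,p})_p$.  Among these is
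$\prod_a\det[y_{a,p}^{\alpha_{a,p'}}]$, on which $\langle\eta,\cdot\rangle$
takes the value $f_\alpha\prod\alpha_{a,p}!$.  Hence $H\ne0$.  Let $e$ be
the total degree of $H$, and let $H_*$ be its homogeneous part of degree $e$.

Now put
\[
\Phi_a(y)=\sum_{i\ge1}v_{a,i}y^i,\qquad
\mathbf u_a(y)=\exp(\Phi_a(y))\sum_{i=0}^{r\lambda_a-1}y^i\mathbf e_{a,i},
\]
where the $\mathbf e_{a,i}$ are new anticommuting variables.  The algebra
homomorphism $\psi_a^{(i)}\mapsto\mathbf u_a^{(i)}(0)$ sends $\eta(t)$ to
$\langle\eta,\prod_{a,p}\mathbf u_a(t+y_{a,p})\rangle$.  Let
$T\in k[\mathbf v][[\mathbf t]]$ be the Berezin integral of the image of
$\Pi_r(\eta)$.  Then $\ord\Pi_r(\eta)\le\ord T$.  By the Vandermonde
identity, $\pm T$ is the result of applying $\langle\eta,\cdot\rangle$ in
each of $r$ sets of variables $\mathbf y^1,\dots,\mathbf y^r$ to
\[
R\cdot\prod_{m=1}^r\Big\{V(\mathbf y^m)\exp\sum_{a,p}\Phi_a(t_m+y^m_{a,p})\Big\},
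\]
where
\[
R=\prod_{m<m'}\ \prod_a\ \prod_{p,p'}
\big(t_{m'}-t_m+y^{m'}_{a,p'}-y^m_{a,p}\big).
\]

Expand $\Phi_a(t_m+y)=\Phi_a(t_m)+\sum_{i\ge1}v^m_{a,i}y^i$.  Each
$v^m_{a,i}$ is linear in $\mathbf v$ and equals $v_{a,i}$ at $t_m=0$.  Since
$R$ is symmetric in each family $(y^m_{a,p})_p$, it is a polynomial in the
$P_{a,i}(\mathbf y^m)$ with coefficients in $\Q[\mathbf t]$.  Its constant
term is $\prod_{m<m'}(t_{m'}-t_m)^{|\lambda|^2}$.  Inserting a factor
$P_{a,i}$ in the definition of $H$ differentiates $H$ with respect to
$v_{a,i}$, which lowers its degree.  Consequently
\[
\pm T\exp\Big(-\sum_{m,a}\lambda_a\Phi_a(t_m)\Big)
=\prod_{m<m'}(t_{m'}-t_m)^{|\lambda|^2}\prod_{m=1}^rH_*(\mathbf v^m)+T',
\]
where every term of $T'$ has degree less than $re$ in $\mathbf v$.  The
first summand is homogeneous of degree $re$ in $\mathbf v$, so $T'$ cannot
cancel any part of it.  It has order exactly $|\lambda|^2\binom r2$, because
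$H_*(\mathbf v)^r\ne0$.  The exponential on the left is a unit, and the
lemma follows.
\end{proof}

\subsection{Models}

A {\em model with $s$ constraints} is a differential algebra $A$ over $k$
which is free on homogeneous generators of positive degree
\[
\psi_a^{(i)}\quad(1\le a\le n,\ i\ge0),\qquad\tau_1,\dots,\tau_s,
\]
and in which
\begin{equation}\label{eq:model}
\partial\psi_a^{(i)}=\psi_a^{(i+1)},\qquad
\partial\tau_\ell=\sum_{\ell'}\gamma_{\ell\ell'}\tau_{\ell'}+\sigma_\ell.
\end{equation}
Here $\gamma_{\ell\ell'}\in k$, and $\sigma_\ell$ is a polynomial in the
generators of degree less than $\deg\tau_\ell$.  In particular
$\sigma_\ell\in A_+^2$.  The generators may be even or odd.  The type of a
monomial counts its $\psi$ factors as before, and ignores its $\tau$
factors.

\begin{lemma}\label{lem:model}
Let $\omega$ be a $(g,r)$-repulsive element of a model with $s$ constraints.
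Then $\Pi_{s+1}(\omega^{[d]})=0$ for all $d<\sqrt g$.
\end{lemma}

\begin{proof}
We first remove the $\psi$'s from the equations for the $\tau$'s.  Let $I$
be the ideal generated by the $\psi_a^{(i)}$, and let $\sigma^0_\ell$ be the
part of $\sigma_\ell$ which involves only $\tau$'s.  Let $\partial_0$ be the
derivation obtained by replacing $\sigma_\ell$ with $\sigma^0_\ell$ in
\eqref{eq:model}.  It preserves types.  Let $E$ be the $k$-linear derivation
which multiplies a monomial by its number of $\psi$ factors.  It commutes
with $\partial_0$ and is invertible on $I$.  With a new constant $c$, form
the algebra of Laurent series
\[
\widehat A=\bigoplus_dA_d((c^{-1})),\qquad\widehat\partial=\partial_0+cE.
\]
We will construct an injective homomorphism of graded $k$-algebras
$\varphi:A\to\widehat A$ with $\varphi\partial=\widehat\partial\varphi$.

Put $\varphi(\psi_a^{(i)})=(\partial_0+c)^i\psi_a^{(0)}$.  We define
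$\varphi(\tau_\ell)=\tau_\ell+\rho_\ell$ by induction on degree, with all
coefficients of $\rho_\ell$ in $I\cap A_+^2$.  Collect the $\tau$'s of a
given degree in a column $\bs\tau$, so that
$\partial\bs\tau=\Gamma\bs\tau+\bs\sigma$ for a matrix $\Gamma$ over $k$.
By induction $\varphi(\bs\sigma)$ is already defined, and
$\varphi(\bs\sigma)-\bs\sigma^0$ has coefficients in $I\cap A_+^2$.  The
condition $\widehat\partial\varphi(\bs\tau)=\varphi(\partial\bs\tau)$ reads
\[
(cE+\partial_0-\Gamma)\bs\rho=\varphi(\bs\sigma)-\bs\sigma^0.
\]
It is solved by the Laurent series
\[
\bs\rho=\sum_{i\ge0}(cE)^{-i-1}(\Gamma-\partial_0)^i
\big(\varphi(\bs\sigma)-\bs\sigma^0\big),
\]
whose coefficients again lie in $I\cap A_+^2$.  Thus
$\varphi\partial=\widehat\partial\varphi$ holds on $k$ and on the
generators, and hence everywhere.

To see that $\varphi$ is injective, let $u\ne0$, and let $u_0$ be the sum of
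the terms of $u$ with the fewest factors.  Since the $\rho_\ell$ have
coefficients in $A_+^2$, the terms of $\varphi(u)$ with that number of
factors come from substituting $(\partial_0+c)^i\psi_a^{(0)}$ for
$\psi_a^{(i)}$ in $u_0$.  The result is a polynomial in $c$ with constant
term $u_0$.  So $\varphi(u)\ne0$.

Next let $\mathfrak n$ be the ideal generated by the odd $\tau$'s.  Then
$\mathfrak n^{s+1}=0$.  Also $\partial_0\mathfrak n\subseteq\mathfrak n$,
because $\partial_0$ sends an odd $\tau_\ell$ to an odd polynomial in the
$\tau$'s, and clearly $E\mathfrak n\subseteq\mathfrak n$.  Write
$\overline\varphi$ for $\varphi$ followed by reduction of the coefficients
modulo $\mathfrak n$.  If $\overline\varphi(\omega^{[d]})=0$, then all
derivatives of $\varphi(\omega^{[d]})$ have coefficients in $\mathfrak n$.
Any product of $s+1$ of them vanishes, and injectivity gives
$\Pi_{s+1}(\omega^{[d]})=0$.

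It remains to show that $\overline\varphi(\omega^{[d]})=0$ for all
$d<\sqrt g$.  Suppose not, and take the least $d$ for which
$\xi=\overline\varphi(\omega^{[d]})$ is non-zero.  The component of degree
$rd\le rg$ of $\overline\varphi(\Pi_r(\omega))$ is $\Pi_r(\xi)$, formed with
$\widehat\partial$.  Therefore
\begin{equation}\label{eq:xi}
\ord\Pi_r(\xi)\ge g\tbinom r2.
\end{equation}
Each of the following three steps preserves \eqref{eq:xi}.
\begin{enumerate}
\item Replace $\xi$ by its part of lexicographically greatest type
$\lambda$.  This replaces $\Pi_r(\xi)$ by its part of type $r\lambda$.  Only
finitely many types occur, since each satisfies $\sum_a\lambda_a\le d$.
\item Replace $\widehat\partial$ by $\partial_0$.  This divides $\Pi_r(\xi)$
by the unit $\exp\big(c(t_1+\dots+t_r)\sum_a\lambda_a\big)$.
\item Replace $\xi$ by the coefficient $\eta$ of its highest power $c^i$.
This replaces $\Pi_r(\xi)$ by its coefficient of $c^{ri}$.
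\end{enumerate}
We obtain a non-zero $\eta\in A/\mathfrak n$ of type $\lambda$, with
$\ord\Pi_r(\eta)\ge g\binom r2$ for the derivation $\partial_0$.

Now $A/\mathfrak n$ is the exterior algebra on the odd $\psi_a^{(i)}$ over
the polynomial ring in the even generators, and $\partial_0$ preserves this
polynomial ring.  We may thus apply Lemma~\ref{lem:fermion} over its field
of fractions.  It gives
\[
g\le\sum_{\psi_a\text{ odd}}\lambda_a^2\le\Big(\sum_a\lambda_a\Big)^2\le d^2,
\]
a contradiction.
\end{proof}

\subsection{A Criterion for Freeness}

A {\em contraction} of an algebra is a $k$-linear map $\iota$ of degree $-1$
with $\iota(uv)=\iota(u)v+(-1)^{\deg u}u\,\iota(v)$.  The following lemma and
its proof are those of \cite[Theorem~2.2]{ESS}, with signs added.

\begin{lemma}\label{lem:free}
Suppose that $A_0=k$, and that no non-zero homogeneous element of $A_+$ is
killed by every contraction.  Then any homogeneous elements of $A_+$ which
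are linearly independent modulo $A_+^2$ freely generate a subalgebra.
\end{lemma}

\begin{proof}
Extend the given elements to a homogeneous set $\mathcal B$ which is a basis
of $A_+$ modulo $A_+^2$.  Let $B$ be the subalgebra generated by all
elements of $\mathcal B$ of degree less than $d$ and some of degree $d$, and
let $u$ be a further element of $\mathcal B$ of degree $d$.  Any relation
involves finitely many generators.  So by induction it suffices to exclude a
homogeneous relation
\[
a_pu^p+a_{p-1}u^{p-1}+\dots+a_0=0,\qquad a_i\in B,\quad a_p\ne0,
\]
where $p\ge1$, and $p=1$ if $d$ is odd.

Choose such a relation of least degree.  The algebra $B$ contains every
element of $A$ of degree less than $d$, so every contraction $\iota$ sends
$B$ and $u$ into $B$.  Applying $\iota$ gives a relation of smaller degree,
whose coefficients must all vanish.  The coefficient of $u^p$ is
$\iota(a_p)$.  Since $\iota$ is arbitrary, $a_p$ is a scalar, which we may
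take to be $1$.  The coefficient of $u^{p-1}$ is then $\iota(pu+a_{p-1})$.
Hence $pu+a_{p-1}=0$ and $u\in B$.  This contradicts the independence of
$\mathcal B$ modulo $A_+^2$.
\end{proof}

\subsection{Passing to an Ultraproduct}

From now on $k=\C((x))$ and $\partial=d/dx$.  We make $\Lambda(k^K)$ a
differential algebra by differentiating coordinates.

\begin{prop}\label{prop}
There is an $M_0=M_0(g,r)$ such that $\Pi_{M_0}(\omega^{[d]})=0$ for every
$K$, every $(g,r)$-repulsive $\omega\in\Lambda(k^K)$ and every $d<\sqrt g$.
\end{prop}

\begin{proof}
Suppose not.  Then for each $m\ge1$ there is a $(g,r)$-repulsive element
$\omega_m$ of some $\Lambda_m=\Lambda(k^{K_m})$ such that
$\Pi_m(\omega_m^{[d]})\ne0$ for some $d<\sqrt g$.  We may discard the
components of $\omega_m$ of degree greater than $rg$.

Fix a non-principal ultrafilter on the positive integers.  Let $\mathbf k$
be the ultrapower of $k$, let $\mathbf A_d$ be the ultraproduct of the
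spaces $\Lambda^d(k^{K_m})$, and put $\mathbf A=\bigoplus_d\mathbf A_d$.
Thus elements are sequences, and two sequences are identified if they agree
for almost all $m$, that is, on a set in the ultrafilter.  With termwise
operations $\mathbf A$ is a differential algebra over the field
$\mathbf k=\mathbf A_0$, and $\bs\omega=(\omega_m)$ is $(g,r)$-repulsive.  A
non-zero form of positive degree has non-zero interior product with some
covector, and a sequence of interior products is a contraction of
$\mathbf A$.  Hence Lemma~\ref{lem:free} applies to $\mathbf A$.

We claim that $\bs\omega$ lies in a differential subalgebra which is a
model.  The ring of differential operators $\mathbf k[\partial]$ is a left
and right principal ideal domain, so every finitely generated module over it
is a direct sum of cyclic modules \cite[Ch.~3]{Jac}.  Such a module is
therefore the direct sum of a free module of finite rank and a submodule of
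finite dimension over $\mathbf k$.

Let $X$ be the finite list of components of $\bs\omega$ of positive degree.
For $d=rg,rg-1,\dots,1$ in turn, proceed as follows.  Since $\partial$
preserves $\mathbf A_+^2$, the quotient $\mathbf A_d/(\mathbf A_+^2)_d$ is a
$\mathbf k[\partial]$-module.  Decompose as above the submodule generated by
the elements of $X$ of degree $d$.  Lift a $\mathbf k[\partial]$-basis of
the free summand to elements $\psi_a\in\mathbf A_d$, and a $\mathbf k$-basis
of the other summand to elements $\tau_\ell\in\mathbf A_d$.  Modulo
$\mathbf A_+^2$, each element of $X$ of degree $d$ is a linear combination
of these $\partial^i\psi_a$ and $\tau_\ell$, and each $\partial\tau_\ell$ is
a linear combination of these $\tau$'s.  Write the finitely many remainders
as sums of products of homogeneous elements of smaller positive degree, and
append the factors to $X$.  For $d=1$ there are no remainders.

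All the elements $\partial^i\psi_a$ and $\tau_\ell$ so chosen are linearly
independent modulo $\mathbf A_+^2$.  By Lemma~\ref{lem:free} they freely
generate a subalgebra $A$.  By induction on $d$, each element of $X$ of
degree $d$ is a polynomial in the generators of degree at most $d$.  Thus
$A$ contains $\bs\omega$ and is a model over $\mathbf k$, with $s$
constraints say.  This proves the claim.

Only finitely many scalars of $\mathbf k$ occur in the equations
\eqref{eq:model} for $A$ and in the polynomial which expresses $\bs\omega$
in the generators.  Choose sequences representing them.  Their $m$th terms
define a model $A^{(m)}$ over $k$ with $s$ constraints, and an element
$\widetilde\omega_m\in A^{(m)}$.  Choose also sequences representing the
finitely many $\psi_a$ and $\tau_\ell$, and define a homomorphism of graded
algebras
\[
\pi_m:A^{(m)}\to\Lambda_m,\qquad
\psi_a^{(i)}\mapsto\partial^i\psi_{a,m},\qquad\tau_\ell\mapsto\tau_{\ell,m}.
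\]
The conditions that $\pi_m$ commute with $\partial$ and send
$\widetilde\omega_m$ to $\omega_m$ amount to $s+1$ equations.  These hold in
$\mathbf A$, and hence for almost all $m$.

Moreover $\widetilde\omega_m$ is $(g,r)$-repulsive for almost all $m$.
Indeed, since $A$ is free, the repulsiveness of $\bs\omega$ is equivalent to
the vanishing of finitely many polynomials, with rational coefficients, in
the chosen scalars and their derivatives.  The same polynomials, evaluated
at the $m$th terms, express the repulsiveness of $\widetilde\omega_m$.

Choose $m>s$ for which all of this holds.  Lemma~\ref{lem:model} gives
$\Pi_{s+1}(\widetilde\omega_m^{[d]})=0$ for all $d<\sqrt g$.  Applying
$\pi_m$ we find $\Pi_{s+1}(\omega_m^{[d]})=0$, and hence
$\Pi_m(\omega_m^{[d]})=0$, for all such $d$.  This contradicts the choice of
$\omega_m$.
\end{proof}

\subsection{Counting Degrees}

\begin{proof}[Proof of Theorem~\ref{thm:2}]
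Condition \eqref{eq:local} says that
$\partial^{i_1}\omega\wedge\dots\wedge\partial^{i_r}\omega$ vanishes
identically whenever $i_1+\dots+i_r<g\binom r2$.  Hence the Taylor series of
$\omega$ at any point is a $(g,r)$-repulsive element of $\Lambda(k^K)$.
Apply Proposition~\ref{prop}, and take the constant term of each coefficient
of $\Pi_{M_0}(\omega^{[d]})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:1}]
Put $L_j=\lceil\sqrt\beta\,q_j\rceil$, $C_j=M_0(\beta q_j^2,r)$ and
$C=\sum_jL_j^2C_j$.  The polynomial $\Delta_{\mathbf M}$ has a non-zero
partial derivative at the origin.  Differentiate \eqref{eq:rep} accordingly,
and expand each factor into homogeneous components.  We find integers $i_m$
and $d_m$ such that
\[
\bigwedge_{m=1}^M\partial^{i_m}\omega_{j(m)}^{[d_m]}(0)\ne0,\qquad
d_1+\dots+d_M=K.
\]
These factors commute up to sign.  By Theorem~\ref{thm:2}, for each $j$ and
each $d\in\{0,\dots,L_j-1\}$, fewer than $C_j$ particles of species $j$ have
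$d_m=d$.  So at least $M_j-L_jC_j$ particles of that species have
$d_m\ge L_j$, and $K\ge\sum_jL_jM_j-C$.  If $\omega_j$ is homogeneous, then
all $M_j$ particles of species $j$ have $d_m=\deg\omega_j$.  For $M_j\ge C$
this forces $\deg\omega_j\ge L_j$.
\end{proof}

\section{The Proof of Theorem~\ref{thm:3}}

\subsection{The Construction}

Call a pair $s=(j,i)$ with $0\le i<\beta q_jN$ an {\em orbital}.  For
orbitals $s_p=(j_p,i_p)$, let $F(s_1,\dots,s_m)$ be the coefficient of
$x_1^{i_1}\cdots x_m^{i_m}$ in
\begin{equation}\label{eq:boltz}
\prod_{p<p'}(x_{p'}-x_p)^{\beta q_{j_p}q_{j_{p'}}}
\end{equation}
if $\sum_pq_{j_p}=N$, and let it be zero otherwise.  Since $\beta$ is even,
$F$ is symmetric.  When the total charge is $N$, the degree of
\eqref{eq:boltz} in $x_p$ is less than $\beta q_{j_p}N$, so $F$ records all
of its coefficients.

We first find commuting forms, one for each orbital, whose products are
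linearly independent.  There are at most $2^wN$ orbitals, so we may label
them by distinct pairs $(h,\ell)$ with $0\le h<N$ and $1\le\ell\le2^w$.
Take $N$ blocks of $w+2$ anticommuting variables, numbered $0,\dots,N-1$.
In block $n$, let $\theta_{n,1},\dots,\theta_{n,2^w}$ be the even monomials
which contain the first variable of the block.  Any two of these have
product zero.  Take also $2N$ further pairs of variables, with products
$\chi_0,\dots,\chi_{2N-1}$.  After adding one unused variable if necessary,
we have an even number $K_0\le(w+6)N+1$ of variables.  For the orbital $s$
with label $(h,\ell)$, put
\[
\alpha_s=\sum_{n=0}^{N-1}\theta_{n,\ell}\wedge\chi_{h+n}.
\]
For a multiset $S$ of orbitals, let $\alpha_S$ be the product of the
corresponding forms.  It vanishes if $|S|>N$.

\begin{lemma}\label{lem:code}
The forms $\alpha_S$ with $|S|\le N$ are linearly independent.
\end{lemma}

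\begin{proof}
List the labels of $S$ as $(h_0,\ell_0),\dots,(h_{m-1},\ell_{m-1})$ with
$h_0\le h_1\le\cdots$.  The numbers $h_n+n$ increase strictly, so
\[
\mu_S=\bigwedge_{n=0}^{m-1}\theta_{n,\ell_n}\wedge\chi_{h_n+n}
\]
is a non-zero monomial.  (It is the Elias--Fano code of $S$; see \cite{E}.)
Since the $\theta$'s and $\chi$'s commute, $\mu_S$ occurs in $\alpha_S$ with
a positive coefficient.

Suppose that $\mu_S$ occurs in $\alpha_{S'}$.  Then the labels of $S'$ can
be listed as $(h'_n,\ell_n)$, $0\le n<m$, where the numbers $h'_n+n$ are a
permutation of the numbers $h_n+n$.  By the rearrangement inequality, either
the permutation is trivial and $S'=S$, or $\sum(h'_n)^2>\sum h_n^2$.  Given
a non-trivial combination of the $\alpha_S$, choose among its terms an $S$
with $\sum h_n^2$ greatest.  Then $\mu_S$ has non-zero coefficient in the
combination.
\end{proof}

Since $K_0$ is even, the pairing $\int\eta\wedge\alpha\dvol$ is
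non-degenerate on the even part of $\Lambda(\R^{K_0})$.  By
Lemma~\ref{lem:code} we may choose, for each orbital $s$, an even form
$\eta_s$ such that
\[
\int\eta_s\wedge\alpha_S\dvol=\frac{F(s,S)}{|S|+1}
\]
whenever $|S|\le N$.  For $|S|>N$ both sides vanish.  Adjoin two last
variables, with product $\chi_*$, so that $K=K_0+2$, and define
\[
\omega_j(x)=\sum_{i=0}^{\beta q_jN-1}x^i
\big(\alpha_{(j,i)}+\eta_{(j,i)}\wedge\chi_*\big).
\]
In a product of $m\ge1$ of the forms $\alpha_s+\eta_s\wedge\chi_*$, only the
$m$ terms with exactly one factor $\chi_*$ contribute to the Berezin
integral.  Each contributes $F(s_1,\dots,s_m)/m$.  Hence
$\int\omega_{j_1}(x_1)\wedge\dots\wedge\omega_{j_m}(x_m)\dvol$ equals
\eqref{eq:boltz} if the total charge is $N$, and is zero otherwise.  This
gives \eqref{eq:rep}.  The forms commute and $\Delta_{\mathbf M}\ge0$, so
\eqref{eq:Z} follows on expanding the exponential and applying Fubini's
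theorem.

\subsection{The Rank of the Boltzmann Factor}

The lower bound is a rank argument of a standard kind (compare \cite{N}).
Put $g=\beta q_j^2$ and $a=\lfloor M_j/2\rfloor$; we may assume $a\ge1$.
Call the locations of the first $2a$ particles of species $j$
$x_1,\dots,x_a,y_1,\dots,y_a$, and fix the other particles at distinct
points.  The left side of \eqref{eq:rep} becomes
$\int\Xi(\mathbf x)\wedge\Upsilon(\mathbf y)\dvol$ for some forms $\Xi$ and
$\Upsilon$.  It is therefore a sum of at most $2^K$ products of a function
of $\mathbf x$ and a function of $\mathbf y$.  Up to non-zero polynomial
factors in $\mathbf x$ alone and in $\mathbf y$ alone, the right side is
\[
\prod_{n=1}^ap(y_n)^g,\qquad\text{where}\qquad
p(y)=\prod_{n=1}^a(y-x_n)=\sum_{i=0}^ap_iy^i.
\]
Write $p(y)^g=\sum_nc_ny^n$.  It follows that the products
$c_{n_1}\cdots c_{n_a}$ span a space of functions of $\mathbf x$ of
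dimension at most $2^K$.

Regard $p_0,\dots,p_a$ as indeterminates, and give $p_i$ weight $i^2$.  For
$0\le i<a$ and $0\le e\le g$, strict convexity shows that the unique
monomial of least weight in $c_{gi+e}$ is $p_i^{g-e}p_{i+1}^e$.  So the
unique monomial of least weight in $\prod_{i=0}^{a-1}c_{gi+e_i}$ is
\[
p_0^{g-e_0}\,p_1^{g+e_0-e_1}\cdots p_{a-1}^{g+e_{a-2}-e_{a-1}}\,p_a^{e_{a-1}},
\]
and it determines $(e_0,\dots,e_{a-1})$.  These $(g+1)^a$ products are
therefore linearly independent.  They are homogeneous of the same degree, so
they remain independent when $p_a=1$.  Finally $p_0,\dots,p_{a-1}$ are
algebraically independent functions of $\mathbf x$.  Hence
$2^K\ge(g+1)^a$, which completes the proof of Theorem~\ref{thm:3}.

\end{document}
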